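# GUESS THE STATE: A SHORT PROOF OF THE MEMORY–REGRET TRADEOFF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *In-Context Regret* (Anonymous, 2027, Theorem 3.3) says that an $m$-bit memory holding $n$ random signs has average squared recall error at least $h^{-1}((1-m/n)_+)$, where $h$ is the binary entropy. It also bounds matrix memories and shows that attention avoids both bounds. We prove all three parts, with the original constants and without quoting any information inequality. For the bit bound, guess the state, read out its signs, and flip each sign with probability equal to the memory's own error rate. Such a guess cannot beat chance, and one application of Jensen's inequality turns this fact into the theorem. The ingredients are classical. The simplification comes from the choice of flip rate, which leaves nothing to estimate or optimize. We also show that the bit bound follows from the matrix bound, and that the same argument gives the best constant.

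## 1 INTRODUCTION

Why must a small memory make mistakes? The usual answer tracks entropy: the state carries at most $m$ bits about the values, and every well-recalled sign uses some of them. Anonymous (2027) argue this way, through mutual information and Fano's inequality. Their argument is an instance of Shannon's rate–distortion converse (Shannon, 1959; Cover & Thomas, 2006), whose textbook form is the simplest earlier proof we know.

There is a more direct answer: **a small memory that recalled too well would let us guess $n$ fair coins better than chance.** This note develops that observation (Table 1).

- **A short proof at full strength** (§3). The bit bound needs two facts: a nonnegative term is at most the sum containing it, and an exponential is convex. Randomized algorithms need no separate treatment. The complete proof of all three parts is Appendix B.1, which uses only the definitions of §2.
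- **One lower bound contains the other** (§3.2). The counting step for an $m$-bit memory is the matrix bound applied to $2^n$ keys in dimension $2^m$.
- **Extensions from the same line** (§4). Changing the guess gives a tail bound, allows value feedback during recall, and improves the bound by a factor between 2 and 4. The main proof does not depend on these.

Table 1: **Proofs of the bit bound, by what they use.** All four first round the answers to signs. Appendix A writes out the second and third in the shortest forms we know.

| Proof | Tools after rounding | Parameter to optimize |
|---|---|---|
| Anonymous (2027) | mutual-information bound, data processing, subadditivity, Fano, concavity of $h$ | none |
| Textbook entropy proof | data processing, subadditivity, $H(Z)\le m$, concavity of $h$ | none |
| Kraft sum (Merhav, 2025) | extended Kraft inequality, partition function, Jensen | the exponent $\beta$ |
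| **This note** | one term is at most the sum, Jensen | none |

**Scope.** The gain is in the bit bound, the only part whose original proof uses substantial machinery. Our proof of the matrix bound is a dual form of the original projection argument, and our proof for attention is the original estimate. The bit proof is a normalized form of the Kraft-sum argument, so we claim a simpler derivation and no new general method.

## 2 RECALL AS A GUESSING GAME

**Setting.** A *store-then-recall* stream presents $T_s$ pairs $(k_i,v_i)$. The keys are unit vectors in $\mathbb R^{d_k}$, almost surely distinct. The values are independent and uniform on $\{\pm1/\sqrt{d_v}\}^{d_v}$. In the recall phase $Q$, every key is asked once, the algorithm answers $\hat v_i\in\mathbb R^{d_v}$, and no values are shown. Let $K$ collect the keys and the query order, and let $R$ be the algorithm's randomness. The values are independent of $(K,R)$.

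The average recall error and the regret against the memorizing comparator are

$$
\mathcal E=\frac1{T_s}\sum_i\|\hat v_i-v_i\|^2,\qquad
R_Q^{\rm np}=\sum_i\tfrac12\|\hat v_i-v_i\|^2-\min_f\sum_i\tfrac12\|f(k_i)-v_i\|^2,
$$

where $f$ ranges over all measurable maps. The lookup table $k_i\mapsto v_i$ makes the minimum zero, so

$$
2R_Q^{\rm np}/T_s=\mathcal E. \tag{1}
$$

**Definition 2.1 ($m$-bit memory).** *An $m$-bit memory consists of a state $Z\in\{0,1\}^m$, which is any measurable function of the values and $(K,R)$, and answers that are measurable functions of $(Z,K,R)$.*

This covers every causal algorithm, deterministic or randomized, whose state fits in $m$ bits at the end of the store phase. The algorithm may keep updating during recall, and it is given the keys for free. We define the answers of unreachable states to be zero.

**Notation.** Put $n=T_sd_v$. Stack the values and multiply by $\sqrt{d_v}$ to get a uniform $X\in\{\pm1\}^n$. Stack and scale in the same way the answers that a fixed state $z$ would give, obtaining $y_z\in\mathbb R^n$. Then each $y_z$ depends only on $(K,R)$, and

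$$
\mathcal E=\|y_Z-X\|^2/n. \tag{2}
$$

The binary entropy is defined by $2^{-h(p)}=p^p(1-p)^{1-p}$, with $0^0=1$. Its inverse on $[0,\frac12]$ is $h^{-1}$.

## 3 THE MEMORY–REGRET TRADEOFF

All proofs are in Appendix B.

### 3.1 THE THEOREM: NO GUESS BEATS CHANCE

**Theorem 3.1 (Anonymous, 2027, Theorem 3.3).**

(a) Bit-bounded states. *Every $m$-bit memory satisfies*

$$
\frac2{T_s}\,\mathbb E R_Q^{\rm np}=\mathbb E\,\mathcal E\ \ge\ h^{-1}\Big(\big(1-\tfrac{m}{T_sd_v}\big)_+\Big).
$$

(b) Matrix memories. *Let the values be isotropic, in the sense that $\mathbb E[\langle v_i,v_j\rangle\mid K]=\mathbf 1[i=j]$. If $\hat v_i=Wk_i$ for a single matrix $W$, which may depend on the whole stream, then $\mathbb E\,\mathcal E\ge(1-d_k/T_s)_+$. Here the keys may be arbitrary vectors.*

(c) Attention escapes. *Suppose $\langle k_i,k_j\rangle\le1-\delta$ for $i\ne j$, where $\delta>0$, and let $0<\epsilon<1$. Softmax attention (kernel FTL) at temperature $0<\tau\le\delta/\ln(T_s/\epsilon)$ stores $T_s(d_k+d_v)$ scalars and has $R_Q^{\rm np}\le2T_s\epsilon^2$. Taking $\epsilon=o(1)$ gives $R_Q^{\rm np}=o(T_s)$.*

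The hypothesis of (b) holds whenever the values are independent of each other and of the keys, with mean zero and covariance $I/d_v$. In particular it holds for the stream of §2.

The idea behind (a) is as follows. Let $p$ be the expected fraction of signs that the memory gets wrong. A guesser who never sees the values picks a state at random, reads its signs, and flips each one with probability $p$. The guess is correct if the state is right and the flips land exactly on the memory's mistakes. The first event has probability $2^{-m}$. Given the first, the second has probability at least $2^{-nh(p)}$, by convexity. But every blind guess succeeds with probability exactly $2^{-n}$. Hence $m+nh(p)\ge n$.

### 3.2 THE TWO LOWER BOUNDS: ONE COUNT

In the source paper, (a) and (b) have unrelated proofs. Let $q_z$ be the law of the guess made from state $z$. The only use of the memory limit in (a) is the count

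$$
\mathbb E\,q_Z(X)\le2^{m-n}. \tag{3}
$$

**Proposition 3.2 (A bit memory is a matrix memory).** *Inequality (3) is an instance of Theorem 3.1(b), with $2^n$ pairs, key dimension $2^m$ and scalar values.*

The ratios $d_k/T_s$ and $2^m/2^n$ thus measure the same thing, and (a) follows from (b) by rounding and Jensen's inequality. Appendix B.1 proves (3) directly, which is shorter still.

## 4 WHAT OTHER GUESSES GIVE

Inequality (3) needs only that each $q_z$ be nonnegative, have total mass at most one, and be determined by $(K,R)$. Other choices of $q_z$ give more.

**Corollary 4.1 (Feedback and tails).** *Theorem 3.1(a) still holds if each value is revealed after its query is answered, and memory is unlimited during recall. With or without this feedback, for $0<t\le\frac12$,*

$$
\Pr[\mathcal E\le t]\le2^{\,m-n(1-h(t))}.
$$

This matters because in-context regret is defined by a protocol that reveals each value after its prediction. The lower bound therefore holds under the same protocol as the source paper's upper bounds.

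**Proposition 4.2 (The best constant).** *Let $p_*=h^{-1}((1-m/n)_+)$. Every $m$-bit memory has $\mathbb E\,\mathcal E\ge4p_*(1-p_*)$. Under Definition 2.1, this value is asymptotically attained as $n\to\infty$ with $m/n$ tending to a limit in $(0,1)$.*

The curve is the distortion–rate function of a fair sign under squared error, and we do not claim it as new. See Dytso & Cardone (2024) for uniform sources on spheres.

## 5 RELATED WORK

**Rate–distortion converses.** After rounding, (a) is the converse of Shannon (1959) for a fair binary source. The rounding step is taken from Anonymous (2027). Closest to our proof is the Kraft-inequality approach of Campbell (1973) and Merhav (2025, Lemma 4 and §4). Merhav bounds an exponential sum, applies Jensen's inequality and optimizes an exponent. He develops this route for its refinements and regards the mutual-information proof as the simpler one. In the present problem, normalizing the weights and setting them from the actual error rate removes the extra steps.

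**Guessing and encoding arguments.** Replacing a message by a uniform one is a standard converse device (Kostina & Verdú, 2012, Theorem 7). Without feedback, the tail bound in Corollary 4.1 is the classical strong converse. Nayak (1999, Theorem 2.4) bounds the probability of decoding a whole uniform string by $2^{m-n}$ using a dimension count, which is the antecedent of Proposition 3.2. He proves the bitwise bound, including a serial version corresponding to feedback, by entropy. The weights $p^N(1-p)^{n-N}$ are familiar from encoding arguments (Morin et al., 2017, §3) and from betting on a noisy tip (Kelly, 1956).

**Recall capacity.** Jelassi et al. (2024) and Arora et al. (2024) prove state-size lower bounds for copying and recall. The recent bounds of Zhou (2026) and Guo & Guo (2026) use Fano's inequality and the rate–distortion converse.

## 6 OUTLOOK

Proposition 3.2 suggests treating bits and dimensions together. A natural next case is a gated memory in which $m$ bits select one of $2^m$ feature maps and a real matrix then supplies the read-out. We have not determined its optimal recall error.

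## AI USE STATEMENT

This note, including its proofs, was written by an AI model. The proofs have not been formally verified.

## A EXTENDED COMPARISONS

We specialize the two closest earlier proofs to this problem, so that they are not penalized for their generality. Let $E\in\{0,1\}^n$ mark the sign errors, and put $N=\sum_jE_j$ and $p=\mathbb EN/n$. Nothing in this appendix is used later.

**The entropy proof.** Since $(Z,E,K,R)$ determines $X$,

$$
n=H(X\mid K,R)\le H(Z,E\mid K,R)\le H(Z)+\sum_jh(\mathbb EE_j)\le m+nh(p).
$$

This is as short on the page as our argument. However, it relies on conditional entropy, on data processing, and on three results that each need a convexity argument: subadditivity, $H(Z)\le m$, and concavity of $h$. Our proof uses convexity once, for an exponential in one variable.

**The Kraft proof.** For $\beta\ge0$, one first shows $\mathbb E\,2^{-\beta N}\le2^{m-n}(1+2^{-\beta})^n$. Jensen's inequality then gives $1-m/n\le\beta p+\log_2(1+2^{-\beta})$. Finally one minimizes over $\beta$ and identifies the infimum as $h(\min\{p,\frac12\})$. For $0<p\le\frac12$, our $q_z$ is the normalized Kraft weight at $2^{-\beta}=p/(1-p)$. Because we define it as the law of a guess, its mass is automatically one, and $h$ appears directly from its definition.

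## B PROOFS

### B.1 PROOF OF THEOREM 3.1 (MEMORY–REGRET TRADEOFF)

**(a) Bit-bounded states.** The equality is (1). Let $N$ count the coordinates where $\operatorname{sign}(y_Z)$ differs from $X$, with $\operatorname{sign}(0)=1$, and let $p=\mathbb EN/n$. Each wrong sign contributes at least 1 to $\|y_Z-X\|^2$, so $\mathbb E\,\mathcal E\ge p$ by (2).

For each state $z$, let $q_z$ be the distribution on $\{\pm1\}^n$ obtained from $\operatorname{sign}(y_z)$ by flipping each coordinate independently with probability $p$. Since $p$ is a constant, $q_z$ depends only on $(K,R)$. As $X$ is uniform and independent of $(K,R)$, we have $\mathbb E\,q_z(X)=2^{-n}$. Summing over the $2^m$ states,

$$
2^{m-n}=\mathbb E\sum_zq_z(X)\ \ge\ \mathbb E\,q_Z(X)=\mathbb E\big[p^N(1-p)^{n-N}\big]\ \ge\ p^{np}(1-p)^{n-np}=2^{-nh(p)}. \tag{4}
$$

The second inequality is Jensen's, for the exponential $s\mapsto p^s(1-p)^{n-s}$. (If $p\in\{0,1\}$, then $N=np$ almost surely and it is an equality.) Thus $h(p)\ge(1-m/n)_+$, and so $\mathbb E\,\mathcal E\ge p\ge h^{-1}((1-m/n)_+)$.

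**(b) Matrix memories.** Condition on $K$ and assume $T_s>d_k$, as otherwise there is nothing to prove. The keys have $T_s-d_k$ orthonormal linear dependences, that is, vectors $u\in\mathbb R^{T_s}$ with $\sum_iu_ik_i=0$. Whatever $W$ is, the answers inherit them: $\sum_iu_i\hat v_i=0$. Bessel's inequality, applied in each value coordinate, gives

$$
\sum_i\|v_i-\hat v_i\|^2\ \ge\ \sum_u\Big\|\sum_iu_i(v_i-\hat v_i)\Big\|^2=\sum_u\Big\|\sum_iu_iv_i\Big\|^2 .
$$

By isotropy, each of the $T_s-d_k$ terms on the right has mean $\|u\|^2=1$. Divide by $T_s$.

**(c) Attention escapes.** Attention stores all the pairs and answers $\hat v_i=\sum_jw_{ij}v_j$, where $w_{ij}\propto e^{\langle k_i,k_j\rangle/\tau}$ and $\sum_jw_{ij}=1$. For $j\ne i$ we have $w_{ij}\le w_{ij}/w_{ii}\le e^{-\delta/\tau}\le\epsilon/T_s$. The values are unit vectors, so

$$
\|\hat v_i-v_i\|\le\sum_{j\ne i}w_{ij}\|v_j-v_i\|\le2\epsilon .
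$$

By (1), $R_Q^{\rm np}\le2T_s\epsilon^2$. □

**Remark B.1 (Random keys are separated).** The hypothesis of (c) is typical. For $k$ uniform on the unit sphere of $\mathbb R^{d_k}$, a fixed unit vector $e$ and $0\le t<1$, one has $\Pr[\langle k,e\rangle\ge t]\le \exp(-d_kt^2/2)$ (Ball, 1997, Lemma 2.2). By a union bound, independent uniform keys satisfy the hypothesis with $\delta=\frac12$, except with probability at most $T_s^2\exp(-d_k/8)$.

### B.2 PROOF OF PROPOSITION 3.2 (A BIT MEMORY IS A MATRIX MEMORY)

Fix $(K,R)$. For each $x\in\{\pm1\}^n$ define a key and a scalar value by

$$
\kappa_x=\big(\sqrt{q_z(x)}\big)_z\in\mathbb R^{2^m},\qquad \nu_x=2^{n/2}\,\mathbf 1[x=X].
$$

The keys are fixed and $\mathbb E\,\nu_x\nu_{x'}=\mathbf 1[x=x']$, so Theorem 3.1(b) applies. Let $W$ read coordinate $Z$ and multiply it by $c=2^{n/2}\sqrt{q_Z(X)}$. Since $\sum_xq_Z(x)=1$,

$$
2^{-n}\sum_x(W\kappa_x-\nu_x)^2=2^{-n}(c^2-2c^2+2^n)=1-q_Z(X).
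$$

By (b), the mean of this quantity is at least $1-2^m/2^n$. Averaging over $(K,R)$ gives (3). □

### B.3 PROOF OF COROLLARY 4.1 (FEEDBACK AND TAILS)

**Feedback.** Given $(K,R)$, list the coordinates in query order. Let $s_{z,j}(x)$ be the sign of the $j$th answer coordinate when recall starts in state $z$ and the revealed values are taken from $x$. It depends on $x$ only through $x_1,\dots,x_{j-1}$. Define $q_z(x)$ as the product over $j$ of $p$ if $x_j\ne s_{z,j}(x)$, and of $1-p$ otherwise. Summing out $x_n$, then $x_{n-1}$, and so on shows that $q_z$ has mass one. The function $q_z$ is still determined by $(K,R)$, and $q_Z(X)=p^N(1-p)^{n-N}$. So (4) holds unchanged.

**Tails.** Use flip rate $t$ in place of $p$. If $\mathcal E\le t$, then $N\le tn$. Because $t\le\frac12$, this gives $q_Z(X)=t^N(1-t)^{n-N}\ge2^{-nh(t)}$. By (3), $2^{-nh(t)}\Pr[\mathcal E\le t]\le2^{m-n}$. □

### B.4 PROOF OF PROPOSITION 4.2 (THE BEST CONSTANT)

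**Lower bound.** Suppose $\mathbb E\,\mathcal E<4p_*(1-p_*)$, and choose $t\in(0,p_*)$ with $\mathbb E\,\mathcal E\le4t(1-t)$. Put $\rho=1-2t$, define $\lambda>0$ by $\tanh(2\lambda\rho)=\rho$, and let

$$
F(y)=e^{-\lambda(y-1)^2}+e^{-\lambda(y+1)^2}.
$$

The derivative $(\ln F)'(y)=2\lambda(\tanh(2\lambda y)-y)$ is concave on $[0,\infty)$ and vanishes at $0$ and $\rho$. It is therefore nonnegative on $[0,\rho]$ and nonpositive beyond. Since $F$ is even, its maximum is $F(\rho)$.

The two terms of $F(\rho)$ have ratio $e^{4\lambda\rho}=(1-t)/t$. Hence $e^{-4\lambda t^2}=(1-t)F(\rho)$ and $e^{-4\lambda(1-t)^2}=tF(\rho)$. Raising these to the powers $1-t$ and $t$ and multiplying gives

$$
e^{-4\lambda t(1-t)}=2^{-h(t)}F(\rho).
$$

Now take $q_z(x)=e^{-\lambda\|x-y_z\|^2}/F(\rho)^n$. Its mass is $\prod_j\big(F(y_{z,j})/F(\rho)\big)\le1$. As in (4),

$$
2^{m-n}\ \ge\ \mathbb E\,q_Z(X)\ \ge\ e^{-\lambda n\,\mathbb E\mathcal E}/F(\rho)^n\ \ge\ 2^{-nh(t)}.
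$$

So $h(t)\ge(1-m/n)_+$, which contradicts $t<p_*$.

**Attainment.** This step alone uses a coding theorem (Shannon, 1959; Cover & Thomas, 2006, Ch. 10): if $m/n\to r\in(0,1)$, there are codes with at most $2^m$ words in $\{\pm1\}^n$ whose expected fraction of errors $p_n$ on a uniform input tends to $p_\infty=h^{-1}(1-r)$. Store the index of the codeword, and answer with that codeword multiplied by $\rho=1-2p_\infty$. Then

$$
\mathbb E\,\mathcal E=1-2\rho(1-2p_n)+\rho^2\ \longrightarrow\ 1-\rho^2=4p_\infty(1-p_\infty).
$$

Since $p_*\to p_\infty$, this matches the lower bound. □
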